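# Selfish Tuning of Asymmetric Regularization over Multitask Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion strategies for multitask networks rely on a designer to supply the clusters and the regularization weights. Asymmetric regularization would let each node choose its own weights, but it has not been known what a network of self-interested nodes can achieve. In this paper, we show that such a network competes with all symmetric designs at once, in the energy norm of each design. A local learning rule attains this guarantee in finite time for arbitrarily drifting tasks. Three consequences are derived. Every unknown cluster tracks a slowly drifting task as well as a fusion center, with no separation condition. Under a Gaussian field prior with unknown weights, the network approaches the centralized Bayes error once the filter length is large compared with the node degrees. For tasks with slow coupled drift, it comes within a factor 4/3 of the centralized Kalman filter on every graph. Two examples show the gain due to asymmetry and the limits of selfish tuning.

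## 1. Introduction

Multitask diffusion lets nodes with related parameter vectors improve one another's estimates through local exchanges [1–3]. The strategy of Chen, Richard and Sayed [1] enforces agreement within clusters and penalizes squared differences between clusters. The clusters and weights are taken as given. Its authors noted that a global cost forces the regularization to be symmetric, and in [2] they removed this restriction through a game in which each cluster has its own weights. Two questions remain. How should the weights be chosen? Does the network stay efficient when each node chooses them for its own benefit? A node hears only estimates that its neighbors have tuned to their own tasks, and no node is rewarded for relaying information.

Rules for adapting the weights appear in [4, 5], without guarantees relative to the best global design. Clustering by hypothesis tests [6] requires tasks that are either equal or well separated. Wan and Vlaski [7, 8] estimate a task graph under a Gaussian prior, and the bounds in [7] require a filter length much larger than the network size. The oracle bounds of [9] assume that all local estimates are available in one place. The closest works are [10, 11], whose architecture we adopt: each node keeps a stand-alone filter and combines it adaptively with its neighbors' outputs. Both treat a single task. The analysis in [10] is for fixed weights, while [11] shows that every node asymptotically matches the best *stand-alone* node.

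The aim of this paper is to show that selfish nodes also match *cooperative* designs, for many tasks and without knowing how the tasks are related. The main result is Theorem 2, which holds for all symmetric designs simultaneously. Theorems 3–5 turn it into comparisons with centralized estimators.

Several ideas are borrowed. The static game of Section 2 is a version of the conditional guessing game of [12]. For a common target, orthogonality and agreement arguments are used in [13, 14], and Theorem 1(c) is of that kind. Selfish tracking can fail to aggregate information when agents combine only a fresh signal with their neighbors' last estimates [15]. Summing unilateral deviations so that an equilibrium bound extends to learning is the smoothness method of [16]. Our weight update is a discounted form of regret matching [17, 18].

**Notation.** $\mathcal N_k$ is the neighborhood of node $k$, including $k$, and $\mathcal N_k^-=\mathcal N_k\setminus\{k\}$. A network vector $u$ has blocks $u_k\in\mathbb R^L$. An $N\times N$ matrix $M$ acts on it as $M\otimes I_L$, and $\|u\|_M^2=u^\top Mu$. For link weights $c_{k\ell}=c_{\ell k}\ge0$, the Laplacian $\Lambda$ and the signless Laplacian $\Lambda_+$ are defined by
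$$\|u\|_\Lambda^2=\sum_{\text{links}}c_{k\ell}\|u_k-u_\ell\|^2,\qquad \|u\|_{\Lambda_+}^2=\sum_{\text{links}}c_{k\ell}\|u_k+u_\ell\|^2 .$$
A *field matrix* is a positive definite matrix $\mathrm{diag}\{\kappa_k\}+\Lambda$ with $\kappa_k\ge0$. MSD stands for mean-square deviation. MMSE is the smallest MSD available to a center that knows the model and collects the data.

## 2. Network model and problem formulation

### 2.1. Multitask network with drifting tasks

Consider an undirected network of $N$ nodes. At time $n$, node $k$ observes a regressor $x_k(n)\in\mathbb R^L$ and
$$d_k(n)=x_k^\top(n)\,w_k^\star(n)+z_k(n).\tag{1}$$
The tasks $w_k^\star(n)$ may be deterministic or random, with uniformly bounded second moments. Let $\mathcal F_{n-1}$ be an increasing family of $\sigma$-fields containing the data before time $n$ and everything computed or transmitted before sample $n$ arrives.

**Assumption 1.** Given $\mathcal F_{n-1}$ and $w^\star(n)$, the pair $(x_k(n),z_k(n))$ has uniformly bounded fourth moments, $E\{x_k(n)z_k(n)\}=0$, and $E\{x_k(n)x_k^\top(n)\}=R_{x,k}>0$. Node $k$ knows $R_{x,k}$.

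Let $m(n)=E\{w^\star(n)\mid\mathcal F_{n-1}\}$. For every $\mathcal F_{n-1}$-measurable estimate $u$ and every $M\ge0$,
$$E\|w^\star(n)-u\|_M^2=E\|w^\star(n)-m(n)\|_M^2+E\|m(n)-u\|_M^2.\tag{2}$$
If $\mathcal F_{n-1}$ contains only the data, then $m(n)$ is the centralized MMSE predictor. If the tasks are independent of the regressors and noises, we may instead add their trajectory to $\mathcal F_{n-1}$, so that $m(n)=w^\star(n)$. We shall use both choices.

### 2.2. Problem formulation

We drop the time index in this subsection. Node $k$ holds finitely many *local estimates* $\psi_{kj}$, for instance the zero vector and LMS filters with different step-sizes.

A *symmetric design* on a set of nodes $\mathcal V$ consists of weights $\beta_{kj}\ge0$ and symmetric weights $c_{k\ell}\ge0$ on the links inside $\mathcal V$. Its cost is
$$\sum_{k\in\mathcal V}\sum_j\beta_{kj}\|u_k-\psi_{kj}\|^2+\|u\|_\Lambda^2.\tag{3}$$
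This is the cost of [1] written in terms of local estimates, with clusters corresponding to the limit of infinite weights. Put
$$\beta_k=\sum_j\beta_{kj},\qquad B=\mathrm{diag}\{\beta_k\},\qquad J=B+\Lambda,\qquad y_k=\sum_j\beta_{kj}\psi_{kj}.$$
We require $J>0$. The minimizer of (3) is then $w^o=J^{-1}y$. Whenever a design is fixed, network vectors are restricted to $\mathcal V$.

With asymmetric regularization, each node picks its own nonnegative weights, summing to one, and the estimates solve
$$w_k=\sum_j\alpha_{kj}\psi_{kj}+\sum_{\ell\in\mathcal N_k^-}\rho_{k\ell}\,w_\ell.\tag{4}$$
We call the weights *admissible* if $\sum_j\alpha_{kj}>0$ at every node. Then (4) has a unique solution.

Suppose that no node can lower its own MSD by changing its admissible weights. Fix $k$ and solve the equations of the other nodes in terms of $w_k$. This gives $w_\ell=\theta_\ell w_k+(1-\theta_\ell)q_\ell$, where $0\le\theta_\ell<1$, and neither $\theta_\ell$ nor $q_\ell$ depends on the weights of node $k$. As those weights vary, $w_k$ ranges over all convex combinations of the $\psi_{kj}$ and the $q_\ell$, $\ell\in\mathcal N_k^-$, that give positive total weight to the $\psi_{kj}$. Optimality over this convex set, together with $w_\ell-w_k=(1-\theta_\ell)(q_\ell-w_k)$, yields
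$$E\{(w_k^\star-w_k)^\top(v-w_k)\}\le0\quad\text{for all }v\in\{\psi_{kj}\}_j\cup\{w_\ell\}_{\ell\in\mathcal N_k}.\tag{5}$$

We call the vectors $v$ in (5) the *candidates* of node $k$. An *equilibrium* is any square-integrable, $\mathcal F$-measurable $w$ that satisfies (5) at every node. One always exists. Indeed, let each $w_k$ range over the convex hull of all local estimates. The map that replaces each $w_k$ by the best convex combination of its candidates is continuous, so Brouwer's theorem applies.

## 3. Distributed adaptive estimation algorithm

### 3.1. Testing the equilibrium conditions locally

Node $k$ cannot evaluate (5), since $w_k^\star$ is unknown. However, if $w_k(n)$ is formed before sample $n$ arrives, then
$$g_k(n)=R_{x,k}^{-1}x_k(n)\big[d_k(n)-x_k^\top(n)w_k(n)\big]$$
satisfies
$$E\{g_k(n)\mid\mathcal F_{n-1}\}=m_k(n)-w_k(n).\tag{6}$$
Each sample therefore gives an unbiased measurement of the benefit of moving toward any candidate.

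### 3.2. Stochastic recursion

Fix a radius $\omega>0$ and a forgetting parameter $0<\nu\le1$. From now on, local estimates and received vectors are projected onto the ball of radius $\omega$ centered at the origin, and $\psi_{kj}(n)$ denotes the projected local estimate. The candidates $v_{ki}(n)$ of node $k$ are its $\psi_{kj}(n)$ and the previous outputs $w_\ell(n-1)$, $\ell\in\mathcal N_k$. Let $K$ be the largest number of candidates at any node. Starting from $w_k(0)=0$ and $s_{ki}(0)=0$, node $k$ runs
$$\left\{\begin{aligned}
w_k(n)&=\sum_i s_{ki}(n-1)\,v_{ki}(n)\Big/\sum_i s_{ki}(n-1),\\
r_{ki}(n)&=g_k^\top(n)\,[v_{ki}(n)-w_k(n)],\\
s_{ki}(n)&=\max\{0,\ (1-\nu)s_{ki}(n-1)+r_{ki}(n)\}.
\end{aligned}\right.\tag{7}$$
Uniform weights are used when all the $s_{ki}(n-1)$ vanish.

Each node broadcasts one vector per iteration. Apart from the local filters and the product with $R_{x,k}^{-1}$, an iteration costs $O(KL)$ operations per node. No clusters, regularization weights or noise variances are supplied.

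## 4. Network performance analysis

In this section we first describe equilibria and then the recursion (7). Proofs are given in the Appendix.

**Theorem 1 (Efficiency of equilibria).** *Let $w$ be an equilibrium.*

*(a) For every symmetric design,*
$$E\|m-w\|_J^2+E\|w-w^o\|_J^2\le E\|m-w^o\|_J^2.\tag{8}$$

*(b) If some admissible weights in (4), symmetric or not, produce $m$, then $w=m$.*

*(c) In a connected set of nodes with a common task, every node has an MSD no larger than that of any convex combination of the local estimates of that set.*

Part (b) applies when $w^\star$ is a zero-mean Gaussian field whose precision is a field matrix, each node observes $w_k^\star$ in independent white Gaussian noise, and its local estimates include this observation and zero. The equations for the posterior mean then have the form (4). Hence the unique equilibrium is the centralized MMSE estimate.

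To compare with [1], take fixed tasks, $R_{x,k}=hI_L$ and noise variance $\sigma^2$. For a small step-size $\mu$, stand-alone LMS errors are independent with covariance $\frac{\mu\sigma^2}2I_L$. Choose $B=I$ and $\Lambda=\tau Q/h$, where $\tau Q$ is the regularization matrix of [1]. With $m=w^\star$ and $\tilde w=J^{-1}\Lambda w^\star$, inequality (8) gives
$$E\|w^\star-w\|^2\le\|\tilde w\|^2+\tfrac{\mu\sigma^2L}{2}\,\mathrm{Tr}(J^{-1})+\|\tilde w\|_\Lambda^2 .$$
To leading order in $\mu$, the first two terms are the total steady-state bias and variance of the algorithm of [1] with single-node clusters. The bound holds for all $\tau$ and $Q$ at once. Section 5.2 shows that the last term cannot be removed.

We now turn to learning. For a window $n_0<n\le n_0+T$ with $n_0\ge1$, write
$$\mathrm{rms}_M^2(u)=\frac1T\sum_nE\|u(n)\|_M^2,\qquad \partial u(n)=u(n)-u(n-1),$$
and omit $M$ when it is the identity. Introduce
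$$G^2=\sup_{k\in\mathcal V,\,n}\sum_iE\,r_{ki}^2(n),\qquad D^2=\sup_{k\in\mathcal V,\,n}E\|m_k(n)-w_k(n)\|^2,\qquad \eta=8G\sqrt\nu+2D^2\nu .$$
Since $G^2\le4K\omega^2\sup E\|g_k(n)\|^2$, both $G$ and $D$ are bounded by local quantities, whatever the other nodes transmit. In particular, $\eta=O(\sqrt\nu)$.

**Theorem 2 (Finite-time comparison with all designs).** *Suppose that the nodes in $\mathcal V$ satisfy Assumption 1 and run (7). The other nodes may behave arbitrarily. Then, for every window of length $T\ge1/\nu$ and every symmetric design on $\mathcal V$,*
$$\mathrm{rms}_J(m-w)\le\mathrm{rms}_J(m-w^o)+\mathrm{rms}_{J^{-1}}(\Lambda_+\partial m)+\sqrt{\eta\,\mathrm{Tr}\,J}.\tag{9}$$

Here $w^o(n)$ minimizes (3) at time $n$, centrally and without delay. The second term accounts for the delay of one iteration per link. The third is the cost of tuning. Since the design appears only in the analysis, each group of nodes can be compared with the design that suits it best.

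**Theorem 3 (Unknown clusters).** *Let $\mathcal C$ be a connected set of $N_c$ nodes that run (7) and share a task $w^\star(n)$ for $n_0\le n\le n_0+T$, with $T\ge1/\nu$. Suppose that Assumption 1 holds on $\mathcal C$ with $m(n)=w^\star(n)$. Let $\bar\psi=\sum\beta_{kj}\psi_{kj}$ be any fixed convex combination of the local estimates in $\mathcal C$, and put $\zeta=\sum\beta_{kj}\,\mathrm{rms}^2(w^\star-\psi_{kj})$. Then, for every $k\in\mathcal C$ and $0<\delta\le1$,*
$$\frac{\mathrm{rms}(w^\star-w_k)}{\sqrt{1+\delta}}\le\sqrt{\mathrm{rms}^2(w^\star-\bar\psi)+\delta\zeta}+\frac{6N_c^2}{\delta}\,\mathrm{rms}(\partial w^\star)+N_c\sqrt{\frac{2\eta}{\delta}}.\tag{10}$$

No assumption is made on the tasks outside $\mathcal C$, and the clusters may change from one window to another.

**Theorem 4 (Transient MSD).** *Fix $0<\delta\le1$ and an integer $n\ge L/\delta^2$ such that $\delta n$ is an integer. Let the tasks be constant in time and zero-mean Gaussian with precision $nP$, where $P$ is a field matrix with eigenvalues in $[1/\lambda,\lambda]$. Let the regressors and noises be independent and standard Gaussian. Suppose that the local estimates at time $t$ include zero and the projection of*
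$$\phi_k(t)=\frac1{t-1}\sum_{i<t}x_k(i)d_k(i).$$
*Run (7) with $\omega^2=L/(\delta^2n)$ and $\nu=1/(\delta n)$. Then, on average over $n<t\le(1+\delta)n$, the network satisfies*
$$\mathrm{MSD}\le\Big[1+C_\lambda\Big(\delta^2+\sqrt{K/(\delta^3L)}\Big)\Big]\,\mathrm{MMSE},\tag{11}$$
*where $C_\lambda$ depends only on $\lambda$.*

For $\delta$ of order $(K/L)^{1/7}$, the relative excess is $O((K/L)^{2/7})$. It does not depend on $N$, and $P$ is never estimated.

For the last result, fix the network and let a drift parameter $\varepsilon$ tend to zero. The regressors are i.i.d. in time, with zero mean, covariance $h_kI_L$ and finite fourth moments. The noises are white Gaussian with variances $\sigma_k^2$. The tasks are stationary and driven by standard white Gaussian vectors $\xi(n)$. All these sources are independent. We assume that
$$\omega\le1,\qquad \varepsilon/\omega^2\to0,\qquad \nu K\omega^2/\varepsilon^2\to0.\tag{12}$$
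The local estimates include zero and an LMS filter whose step-size is within a factor $1+o(1)$ of the value stated below. A fine geometric grid of step-sizes achieves this without knowledge of the drift. Steady-state MSD means the upper limit of the time-averaged MSD.

**Theorem 5 (Steady-state MSD).**

*(a) Let a connected set $\mathcal C$ share the task $w^\star(n+1)=(1-\varepsilon a)w^\star(n)+\varepsilon\xi(n)$, with $a>0$. Put $\gamma=\sum_{k\in\mathcal C}h_k/\sigma_k^2$ and $b=\sqrt{a^2+\gamma}$, and let the step-sizes be $\varepsilon b/h_k$. Then every node of $\mathcal C$ has a steady-state MSD of at most $1+o(1)$ times that of the Kalman predictor using all the data of $\mathcal C$. The other nodes may send any messages that do not anticipate the regressors and noises of $\mathcal C$.*

*(b) Let $h_k=1$ and $\sigma_k=\sigma$, and let*
$$w^\star(n+1)=(I-\varepsilon P)\,w^\star(n)+\varepsilon\sigma\,\xi(n)$$
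*for an arbitrary field matrix $P$. Let the step-size be $\varepsilon$. Then the steady-state network MSD is at most $4/3+o(1)$ times that of the centralized Kalman predictor that knows $P$.*

Since $\omega^2/\varepsilon$ may diverge arbitrarily slowly, the tuning memory $1/\nu$ need only exceed $K/\varepsilon$ by a diverging factor.

## 5. Examples

In both examples, node $k$ has one local estimate $\psi_k$. It equals $w_k^\star$ plus an independent zero-mean error of unit mean-square norm.

### 5.1. The gain from asymmetry

Take a connected cluster of $N_c$ nodes with task $0$. Attach to each of them one pendant node with task $u$, where $\|u\|^2=N_c^{-1/2}$. By Theorem 1(c), in every equilibrium each cluster node has MSD at most $1/N_c$. By (5), a pendant node does at least as well as by copying its neighbor, so its MSD is at most $4/\sqrt{N_c}$.

Now take any symmetric design with $B=I$, as in [1]. The pendant node of cluster node $k$ outputs $\alpha_k\psi+(1-\alpha_k)w_k^o$, where $\psi$ is its own local estimate. If some $\alpha_k>1/2$, that node has MSD at least $1/4$. Otherwise, write $Ew_k^o=t_ku$. Symmetry preserves the sum of the means, so
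$$\sum_k(2-\alpha_k)t_k=\sum_k(1-\alpha_k).$$
Hence some $t_k\ge1/3$, and that cluster node has MSD at least $1/(9\sqrt{N_c})$.

Every such design therefore leaves some node with at least $\sqrt{N_c}/16$ times its equilibrium MSD.

### 5.2. A selfish relay

Take a star whose $N-1$ leaves have task $0$ and whose hub has a task of unit norm. Global averaging, a limit of symmetric designs, has total MSD less than $2$.

Let $w_0$ be the best convex combination of all local estimates for the hub. Let each leaf use the best point of the segment between its own estimate and $w_0$. This is an equilibrium. The weight $\theta$ of the hub's own estimate minimizes $(1-\theta)^2+\theta^2+(1-\theta)^2/(N-1)$, so $\theta\ge1/2$. A leaf that gives weight $\alpha$ to its own estimate then has MSD at least
$$2\theta^2(1-\alpha)^2+\alpha^2\ge1/3 .$$
The total is at least $(N-1)/3$. The hub has no incentive to relay accurately, and the energy norm in (8) cannot be replaced by the Euclidean norm, even up to a constant factor.

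## 6. Conclusion and perspectives

We showed that asymmetric regularization allows a multitask network to dispense with its designer. Nodes that learn their weights from their own data compete with every symmetric design in its energy norm. They attain centralized accuracy for unknown clusters and for Gaussian fields, and come within 1.25 dB of the Kalman filter for slow coupled drift.

The algorithm requires each node to know its regressor covariance, which must be invertible. Removing this requirement, finding the best constant in Theorem 5(b), and extending that result to unequal noise levels remain open.

## Appendix: Proofs

### A. Proof of Theorem 1

The candidates and $w_k$ are $\mathcal F$-measurable, so $w^\star$ may be replaced by $m$ in (5).

(a) Multiply the inequality for $\psi_{kj}$ by $\beta_{kj}$ and the one for $w_\ell$ by $c_{k\ell}$. Summing gives
$$E\{(m-w)^\top(y-Jw)\}\le0 .$$
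Since $y-Jw=J(w^o-w)$, expanding $\|(m-w)-(w^o-w)\|_J^2$ proves (8).

(b) Let $\epsilon_k^2=E\|m_k-w_k\|^2$. By (5), $w_k$ is at least as close to $m_k$ in mean square as any convex combination of its candidates. Use the combination given by the weights that produce $m$. Its error is $\sum_\ell\rho_{k\ell}(m_\ell-w_\ell)$, so $\epsilon_k\le\sum_\ell\rho_{k\ell}\epsilon_\ell$. As $\sum_\ell\rho_{k\ell}<1$, the largest $\epsilon_k$ is zero.

(c) For neighbors $k,\ell$ with the same task, adding their two inequalities (5) gives $E\|w_k-w_\ell\|^2\le0$. All the nodes of the set thus have the same estimate. It satisfies (5) for each of their local estimates, and hence for every convex combination of them. ∎

### B. Proof of Theorem 2

*Step 1: regret of one node.* Drop the index $k$ on $s$ and $r$. By (7), $\sum_is_i(n-1)r_i(n)=0$. Therefore
$$\|s(n)\|^2\le(1-\nu)^2\|s(n-1)\|^2+\|r(n)\|^2,$$
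and $E\|s(n)\|^2\le G^2/\nu$ by induction. Moreover,
$$r_i(n)\le s_i(n)-s_i(n-1)+\nu s_i(n-1).$$
Summing over the window gives $\sum_nE\,r_i(n)\le(1+\nu T)G/\sqrt\nu$. Put $e=m-w$. Using (6) and $T\ge1/\nu$, we obtain for every candidate
$$\frac1T\sum_nE\{e_k^\top(n)[v_{ki}(n)-w_k(n)]\}\le2G\sqrt\nu.\tag{13}$$

*Step 2: summation over the network.* Outputs of nodes in $\mathcal V$ lie in the ball, so projection leaves them unchanged. At node $k$, give weight $\beta_{kj}$ to $\psi_{kj}(n)$ and weight $(\Lambda_+)_{k\ell}$ to $w_\ell(n-1)$, including $\ell=k$. These weights are nonnegative and sum to $\beta_k+2\Lambda_{kk}\le2J_{kk}$. Since $B+2\,\mathrm{diag}\{\Lambda_{kk}\}=J+\Lambda_+$, the weighted sums of the vectors $v_{ki}(n)-w_k(n)$ form the network vector
$$y(n)+\Lambda_+w(n-1)-(J+\Lambda_+)w(n)=Je(n)+\Lambda_+\partial e(n)-f(n),$$
where $f=J(m-w^o)+\Lambda_+\partial m$. Thus (13) gives
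$$\frac1T\sum_nE\{\|e\|_J^2+e^\top\Lambda_+\partial e-e^\top f\}\le4G\sqrt\nu\;\mathrm{Tr}\,J.\tag{14}$$

*Step 3: energy estimate.* Because $\Lambda_+\ge0$,
$$2e^\top(n)\Lambda_+\partial e(n)\ge\|e(n)\|_{\Lambda_+}^2-\|e(n-1)\|_{\Lambda_+}^2 .$$
The right side telescopes, and $E\|e(n_0)\|_{\Lambda_+}^2\le2D^2\,\mathrm{Tr}\,J$. Also, $2e^\top f\le\|e\|_J^2+\|f\|_{J^{-1}}^2$. Substituting into (14) and using $1/T\le\nu$,
$$\mathrm{rms}_J^2(e)\le\mathrm{rms}_{J^{-1}}^2(f)+\eta\,\mathrm{Tr}\,J .$$
The triangle inequality gives (9). ∎

### C. Proof of Theorem 3

Use the design with the given $\beta_{kj}$ and with weight $N_c/\delta$ on the links of a spanning tree of $\mathcal C$. Then $J>0$ and $\mathrm{Tr}\,J\le2N_c^2/\delta$.

For any $u$, the Cauchy–Schwarz inequality along the tree gives $\|u_k-u_\ell\|^2\le\delta\|u\|_\Lambda^2$. Put $\bar u=\sum_k\beta_ku_k$. Then $\|\bar u\|\le\|u\|_B$ and $\|u_k-\bar u\|\le\sqrt\delta\,\|u\|_\Lambda$. Writing $u^\top f=\bar u^\top\sum_kf_k+\sum_k(u_k-\bar u)^\top f_k$, we deduce
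$$\|u_k\|\le\sqrt{1+\delta}\,\|u\|_J,\qquad \|f\|_{J^{-1}}^2\le\Big\|\sum_kf_k\Big\|^2+\delta\Big(\sum_k\|f_k\|\Big)^2.\tag{15}$$

All blocks of $m$ equal $w^\star$, so $J(m-w^o)$ has blocks $\sum_j\beta_{kj}(w^\star-\psi_{kj})$. By (15) and Jensen's inequality,
$$\mathrm{rms}_J^2(m-w^o)\le\mathrm{rms}^2(w^\star-\bar\psi)+\delta\zeta .$$
The blocks of $\Lambda_+\partial m$ are $2\Lambda_{kk}\partial w^\star$, and their norms sum to at most $4N_c^2\|\partial w^\star\|/\delta$. By (15), the second term of (9) is at most $4\sqrt2\,N_c^2\,\mathrm{rms}(\partial w^\star)/\delta$. Now combine (9) with the first inequality in (15). ∎

### D. Proof of Theorem 4

Implied constants depend only on $\lambda$. Let $\mathcal F$ contain only the data. Write $t'=t-1\in[n,2n)$, and let $H$ be block diagonal with blocks $\frac1{t'}\sum_{i<t}x_k(i)x_k^\top(i)$. The posterior covariance is $(t'H+nP)^{-1}$. Convexity of the matrix inverse shows that the total MMSE is at least $NL/((2+\lambda)n)$.

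Write $P=\mathrm{diag}\{\kappa_k\}+\Lambda$. Give weight $1$ to the projection $\psi_k$ of $\phi_k$ and weight $\kappa_k$ to zero, so that $J=I+P$ and $y=\psi$. The posterior mean solves $(H+\frac n{t'}P)m=\phi$. Hence
$$J(m-w^o)=(\phi-\psi)+E\big\{(I-H)w^\star+(1-n/t')Pw^\star\,\big|\,\mathcal F_{t-1}\big\}.$$
We have $E\|w_k^\star\|^2\le\lambda L/n$ and $L/n\le\delta^2$. The three contributions are bounded as follows.

- $E\|(I-H)w^\star\|^2=\frac{L+1}{t'}E\|w^\star\|^2=O(\delta^2NL/n)$.
- $(1-n/t')^2E\|Pw^\star\|^2\le\delta^2\lambda NL/n$.
- Given $w^\star$, the vector $\phi_k-w_k^\star$ is an average of $t'$ independent zero-mean vectors with fourth moment $O(L^2(1+\|w_k^\star\|^4))$. So $E\|\phi_k\|^4=O(L^2/n^2)$. Since $\|\phi_k-\psi_k\|\le\|\phi_k\|^2/\omega$, we get $E\|\phi-\psi\|^2=O(\delta^2NL/n)$.

As $J\ge I$, it follows that $\mathrm{rms}_J^2(m-w^o)=O(\delta^2NL/n)$.

Next, $m$ is a martingale, so $\sum_tE\|\partial m(t)\|^2\le E\|w^\star\|^2$. We have $T=\delta n\ge L/\delta$ and $\|\Lambda_+\|\le2\lambda$. The square of the second term in (9) is therefore $O((\delta/L)\,NL/n)$.

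Finally, given $\mathcal F_{t-1}$ and $w^\star$, the second-moment matrix of $g_k$ is at most $(1+3\|w_k^\star-w_k\|^2)I_L$. Since $\omega\le1$, this gives $G^2=O(K\omega^2)$ and $D^2=O(\omega^2)$. Consequently,
$$\eta=O\Big(\frac Ln\sqrt{\frac K{\delta^3L}}\Big),\qquad \mathrm{Tr}\,J\le(1+\lambda)N .$$
Insert these bounds into (9), and use $J\ge I$, identity (2) and the lower bound on the MMSE. ∎

### E. Proof of Theorem 5

We take $n_0=1$ and let $T\to\infty$. The tasks have second moments $O(\varepsilon)$. By (12), $G=O(\omega\sqrt K)$ and $D=O(\omega)$, so $\eta=o(\varepsilon)$. In part (b), put $b=1$. In both parts the LMS step-sizes then satisfy $\mu_kh_k/\varepsilon\to b$.

*Step 1: local filters.* Let $\phi_k$ be the LMS iterate before projection. Define
$$\bar\phi_k(n+1)=\bar\phi_k(n)+\mu_kh_k[w_k^\star(n)-\bar\phi_k(n)]+\mu_kx_k(n)z_k(n),$$
with both recursions started at zero. The vector $\bar\phi_k$ is a Gaussian term plus a weighted sum of independent zero-mean terms, which gives $E\|\bar\phi_k\|^4=O(\varepsilon^2)$.

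The difference $\phi_k-\bar\phi_k$ is driven by the martingale difference $\mu_k(x_kx_k^\top-h_kI)(w_k^\star-\phi_k)$. Its mean square $V(n)$ thus satisfies
$$V(n+1)\le(1-\mu_kh_k)^2V(n)+O(\varepsilon^2)\,[\varepsilon+V(n)],$$
so $\sup_nV(n)=O(\varepsilon^2)$. The projected estimate obeys
$$\|\psi_k-\bar\phi_k\|\le\|\phi_k-\bar\phi_k\|+\|\bar\phi_k\|^2/\omega .$$
By (12), $E\|\psi_k-\bar\phi_k\|^2=o(\varepsilon)$ uniformly in $n$. We may therefore compute with $\bar\phi$.

After division by $\varepsilon$, the stationary Lyapunov equations for $(w^\star,\bar\phi)$ converge to their continuous-time form. We apply them to scalar pairs $(X,Y)$.

- In (a), $X$ is a coordinate of $w^\star$, and $Y$ is the same coordinate of $\sum_k\pi_k\bar\phi_k$, where $\pi_k=h_k/(\gamma\sigma_k^2)$. Put $\sigma_w=1$ and $\sigma_o^2=1/\gamma$.
- In (b), $X$ and $Y$ are coordinates of $w^\star$ and $\bar\phi$ along an eigenvector of $P$ with eigenvalue $a$. Put $\sigma_w=\sigma_o=\sigma$.

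In both cases,
$$\frac{EX^2}\varepsilon\to\frac{\sigma_w^2}{2a},\qquad\frac{EXY}\varepsilon\to\frac{b\,\sigma_w^2}{2a(a+b)},\qquad\frac{EY^2}\varepsilon\to\frac{b\,\sigma_w^2}{2a(a+b)}+\frac{b\,\sigma_o^2}2.\tag{16}$$

*Step 2: a lower bound for the Kalman predictor.* Given the regressors, the posterior covariance of the task trajectory is $(\Sigma^{-1}+H)^{-1}$. Here $\Sigma$ is the prior covariance, and $H$ collects the terms $x_kx_k^\top/\sigma_k^2$. By convexity of the inverse, its expectation dominates $(\Sigma^{-1}+EH)^{-1}$. The latter is the posterior covariance when each coordinate is observed directly with noise variance $\sigma_o^2$.

In that model, the prediction variance of $X$ follows the Riccati recursion
$$p\mapsto(1-\varepsilon a)^2\frac{p\,\sigma_o^2}{p+\sigma_o^2}+\varepsilon^2\sigma_w^2 .$$
It converges to
$$\varepsilon\sigma_o^2\Big(\sqrt{a^2+\sigma_w^2/\sigma_o^2}-a\Big)+o(\varepsilon),\tag{17}$$
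which is thus a lower bound on the steady-state Kalman error for $X$.

*Step 3: part (a).* Expression (17) equals $\varepsilon/(a+b)+o(\varepsilon)$. Take $\bar\psi=(1-a/b)\sum_k\pi_k\psi_k$, with the remaining weight placed on a zero estimate. By (16) and $\gamma=b^2-a^2$, its MSD per coordinate, divided by $\varepsilon$, tends to
$$\frac1{2a}-\frac{2(b-a)}{2a(a+b)}+\frac{b-a}{2a(a+b)}=\frac1{a+b}.$$
Add the task trajectory to $\mathcal F$ and apply Theorem 3. We have $\zeta=O(\varepsilon)$, $\mathrm{rms}(\partial w^\star)=O(\varepsilon)$ and $\eta=o(\varepsilon)$. Let $\varepsilon\to0$ and then $\delta\to0$.

*Step 4: part (b).* Let $\mathcal F$ contain only the data, so that $m$ is the Kalman predictor. With $F=I-\varepsilon P$, the innovation $m(n)-Fm(n-1)$ is orthogonal to $m(n-1)$. Its mean square is
$$E\|m(n)\|^2-E\|Fm(n-1)\|^2\le E\|m(n)\|^2-E\|m(n-1)\|^2+O(\varepsilon^2).$$
Averaging over $n$ gives $\mathrm{rms}(\partial m)=O(\varepsilon)$.

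Write $P=\mathrm{diag}\{\kappa_k\}+\Lambda_0$. Use the design with weight $1$ on the LMS estimate, weight $3\kappa_k$ on zero, and Laplacian $3\Lambda_0$. Then $J=I+3P$ and $w^o=J^{-1}\psi$. By (9),
$$\mathrm{rms}^2(m-w)\le\mathrm{rms}_J^2(m-w^o)+o(\varepsilon).$$
Applying (2) to both sides gives
$$\mathrm{rms}^2(w^\star-w)\le\mathrm{rms}_J^2(w^\star-w^o)-\mathrm{rms}_{3P}^2(w^\star-m)+o(\varepsilon).\tag{18}$$

Consider one coordinate with eigenvalue $a$, and measure errors in units of $\varepsilon\sigma^2$. By (16), its contribution to the first term on the right of (18) tends to
$$U(a)=\frac{9a^2+16a+2}{2(1+a)(1+3a)}.$$
By (17), its Kalman error is asymptotically at least $p(a)=\sqrt{1+a^2}-a$. It suffices to prove that $U(a)-3a\,p(a)\le\frac43p(a)$ for all $a>0$.

Since $\sqrt{1+a^2}\le a+1/(1+a)$, we have $p(a)\ge(1+a)/(2a^2+2a+1)$. The desired inequality then follows from
$$2(4+9a)(1+3a)(1+a)^2-3(9a^2+16a+2)(2a^2+2a+1)=11a^2-2a+2>0 .$$
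Summing over all coordinates completes the proof. ∎
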